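\documentclass[conference, onecolumn, compsoc, 11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ppt}{Property}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{What Trees Lose to Coding in Live Streaming:\\ Rate-Delay Tradeoffs on Fixed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that streams to all $n$ peers of a fixed network with limited capacities and link latencies. By Edmonds' theorem, splitting the stream over spanning trees attains the same rate as network coding. We show that this fails once delay is counted, even if the trees are allowed far more delay than the code, and we determine the loss. Suppose that some scheme has rate $C$ and delay $D$, and that trees may use delay $sD$, where $(\log n)^{1+\delta}\le s\le n$ for a fixed $\delta>0$. Then the best rate that trees can guarantee in the worst case is $\Theta(C\log s/\log n)$. The guarantee holds in every network. The converse holds already for undirected networks and for networks limited only by unequal upload capacities, and its code uses only XORs.

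For acyclic networks we find the exact exponent. At a fixed fraction $\gamma<1$ of the rate, with $1/\gamma$ not an integer, the worst-case delay of trees is $\Theta(n^{1/\lceil 1/\gamma\rceil})$ times that of coding. With cycles, the factor is $\Theta(n)$ for every fixed $\gamma\in(1/2,1)$. Finally, coding can shorten the completion time of a broadcast in an undirected graph by a factor $\Omega(\log n/\log\log n)$, which is within $O(\log\log n)$ of the known upper bound. Peer churn is not considered.
\end{abstract}

\section{Introduction}

In peer-to-peer (P2P) live streaming, a source produces data continuously, and every peer wants all of it soon after it is produced. The peers relay the data to one another over links of limited capacity. A design is judged by the rate it sustains and by the delay of the last peer.

The standard design splits the stream into substreams and pushes each one down its own spanning tree~\cite{splitstream,liu}. The alternative is network coding~\cite{acly}, in which peers forward combinations of what they have received. For rate alone there is no reason to code: when every node is a receiver, trees meet the cut-set bound~\cite{edmonds73}. It is therefore natural to prove delay bounds for unions of trees only. Bojja Venkatakrishnan and Viswanath~\cite{bv} prove such a bound for overlays with redundant links. They end by asking how coding interacts with rate, delay and continuity of playback.

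In this work we address the rate and delay part of that question on an arbitrary network. We compare the best trees with the best code on the same network. The trees may use $s$ times the delay of the code, so that a gap cannot be an artifact of a sharp deadline. Our setting differs from that of~\cite{bv}: the topology is given, capacities may be unequal, peers do not leave, and the trees are chosen centrally.

One might expect that a polylogarithmic $s$ recovers a constant fraction of the rate. We show that even $s=n^{o(1)}$ does not. A shallow tree may need fast routes at many distance scales, and it pays for each scale separately. A code can add the traffic of all scales on the same links and pay once.

\subsection{Our Results}

A \emph{scheme} may use any coding, while a \emph{tree scheme} only forwards substreams along spanning trees (section~\ref{sec:model}). Our first result converts any scheme into a tree scheme.

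\begin{thm}\label{thm:upper}
Suppose that a network with at most $n$ peers, $n\ge4$, has a scheme of rate $C$ and delay $D$. Then for every integer $J\ge1$ it has a tree scheme of rate $C/(12J)$ and delay $O(Jn^{1/J}\log\log n)\cdot D$.
\end{thm}

Our main result is that this exchange of rate for delay cannot be avoided.

\begin{thm}\label{thm:lower}
For all integers $J,s\ge1$ there is an undirected network with at most $2(500Js)^J$ peers, and an XOR scheme on it of some rate $C$ and delay $D$, such that every tree scheme of delay at most $sD$ has rate less than $7C/J$.
\end{thm}

Let $\Gamma(n,s)$ be the supremum of $C/R$ over networks with at most $n$ peers and schemes of rate $C$ and delay $D$, where $R$ is the best rate of a tree scheme of delay at most $sD$. The two theorems determine this coding gain.

\begin{cor}\label{cor:gain}
For fixed $\delta>0$ and $(\log n)^{1+\delta}\le s\le n$, as $n\to\infty$,
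\[
\Gamma(n,s)=\Theta\!\left(\frac{\log n}{\log s}\right).
\]
The same holds within the class of undirected networks, and within the class of upload networks.
\end{cor}

Thus a constant fraction of the rate can cost a power of $n$ in delay. Our third result identifies the power for acyclic networks, and shows that cycles can make it worse.

\begin{thm}\label{thm:exact}
Fix $\gamma\in(0,1)$ and a class of networks. Let $S(n)$ be the least $s$ such that, on networks of the class with at most $n$ peers, a scheme of rate $C$ and delay $D$ always implies a tree scheme of rate $\gamma C$ and delay $sD$.
\begin{itemize}
\item[(a)] For acyclic networks, if $1/\gamma$ is not an integer, then $S(n)=\Theta(n^{1/\lceil1/\gamma\rceil})$.
\item[(b)] For all networks, if $\gamma>1/2$, then $S(n)=\Theta(n)$.
\end{itemize}
The implied constants depend on $\gamma$.
\end{thm}

The acyclic tradeoff is a staircase. Keeping $51\%$ or $99\%$ of the rate costs a factor of order $\sqrt n$, while keeping $34\%$ or $49\%$ costs order $n^{1/3}$.

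The converse also applies to the broadcast of a single file. In Appendix~\ref{app:completion} we give simple undirected graphs with unit capacities in which coding finishes $\Omega(\log n/\log\log n)$ times sooner than any routing.

\subsection{Related Work}

\begin{table}[t]
\normalsize\centering
\begin{tabular}{|l|c|c|}
\hline
Problem & Worst-case coding gain & References\\
\hline\hline
Broadcast rate, no delay constraint & $1$ & \cite{edmonds73}\\
\hline
Broadcast completion time, undirected & between $3/2$ and $O(\log n)$ & \cite{egp}\\
\cline{2-3}
 & $\Omega(\log n/\log\log n)$ & \textbf{This paper}\\
\hline
Broadcast rate, delay slack $s$ as in Corollary~\ref{cor:gain} & $\Theta(\log n/\log s)$ & \textbf{This paper}\\
\hline
\end{tabular}
\caption{Coding gains when every node is a receiver.}
\label{tab}
\end{table}

Wang and Chen~\cite{wangchen} discovered that coding can raise the rate of a single unicast under a hard deadline; see also~\cite{ckkv,ctw}. Haeupler, Wajc and Zuzic~\cite{hwz} studied coding gaps for the completion time of multiple unicasts. The closest work is that of Emdin, Guerraoui and Paramonov~\cite{egp} on broadcast completion time, summarized in Table~\ref{tab}. Their upper bound builds on work of Chuzhoy, Parter and Tan~\cite{cpt}, who consider undirected graphs in which every two vertices are joined by $k$ edge-disjoint paths of length at most $D$. Such graphs have $k$ spanning trees of diameter $O(D\log n)$ and congestion $O(\log n)$.

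Theorem~\ref{thm:upper} is related to the search for one cheap spanning tree of bounded depth. In undirected graphs, Marathe et al.~\cite{marathe} lose $O(\log n)$ in both cost and depth by repeated pairing. Kapoor and Sarwat~\cite{ks} lose $O(J)$ in cost and $O(Jn^{1/J})$ in depth by repeatedly cutting and reconnecting trees. We use both ideas, as well as the familiar device of mixing cost and length into one weight~\cite{mmp}. The guarantees of~\cite{marathe,ks} are relative to the best tree. Here we must compete with a fractional flow, in a directed graph. For undirected graphs, polylogarithmic guarantees against a linear program are given in~\cite{cj}.

Our converse feeds auxiliary nodes through links too slow to serve as shortcuts, a device also used in the hardness reduction of~\cite{hh}. Sending fresh data mixed with older data, and cancelling later, goes back to~\cite{wangchen}.

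\section{System Model}\label{sec:model}

A \emph{network} is a finite directed multigraph $(V,E)$ with a source $r$. All other vertices are peers. Time is slotted, and link $e$ has an integer latency $\ell_e\ge1$. In each slot, the vector of amounts sent on the links must lie in a polytope $\mathcal P\subset\mathbb R_{\ge0}^E$ that is closed under decreasing coordinates. We single out three classes.
\begin{itemize}
\item An \emph{acyclic} network has no directed cycle.
\item In an \emph{undirected} network, links come in opposite pairs of equal latency, and each pair shares one capacity.
\item In an \emph{upload} network, links come in opposite pairs of latency one. The only constraint is an upload capacity at each node, which may differ between nodes.
\end{itemize}

In a \emph{scheme} of rate $C>0$ and delay $D$, the source receives in each slot $t\ge0$ an independent message $X_t$ of entropy $C$. A schedule $x(t)\in\mathcal P$ is fixed in advance. In slot $t$, link $e$ carries an arbitrary function, of entropy at most $x_e(t)$, of everything its tail has received by then. This arrives in slot $t+\ell_e$. Every peer must be able to compute $X_t$ by slot $t+D$. We may take $D$ to be an integer.

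Trees are rooted at $r$ and directed away from it. The \emph{depth} of a tree is the largest latency of a path in it. Data is divisible. A \emph{tree scheme} consists of spanning trees $F_i$ and rates $R_i>0$ with $\sum_iR_i\mathbf 1_{F_i}\in\mathcal P$. Its rate is $\sum_iR_i$ and its delay is the largest depth. This covers all schemes that only copy and forward, even time-varying ones. Indeed, the links over which a piece of data first reaches the peers form a spanning tree, and one can average over the pieces.

Notation: for $c,x\in\mathbb R^E$ and $F\subseteq E$ we write $c(x)=\sum_ec_ex_e$ and $c(F)=\sum_{e\in F}c_e$. Logarithms are to base two.

\section{Overview of Flow Structure}\label{sec:overview}

We use only the following consequence of the existence of a scheme.

\begin{ppt}\label{ppt:flow}
For every peer $v$ there is a unit flow $f_v\le x$ from $r$ to $v$ with $\ell(f_v)\le D$.
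\end{ppt}

\begin{prop}\label{prop:cut}
If there is a scheme of rate $C$ and delay $D$, then Property~\ref{ppt:flow} holds for some vector $x$ with $Cx\in\mathcal P$.
\end{prop}

This is a cut-set bound, proved in Appendix~\ref{app:proofs}. After discarding cycles, we view $f_v$ as a distribution on simple paths with mean latency at most $D$.

Next we reduce the packing of many trees to the search for one cheap tree. This use of duality is standard; see~\cite{ac}.

\begin{prop}\label{prop:price}
Let $Cx\in\mathcal P$. Suppose that for all link prices $c\ge0$ and every $A>c(x)$ there is a spanning tree $F$ of depth at most $D'$ with $c(F)\le\alpha A$. Then there is a tree scheme of rate $C/\alpha$ and delay at most $D'$.
\end{prop}
\begin{proof}
There are finitely many trees, so for each $c\ge0$ some tree of depth at most $D'$ has $c(F)\le\alpha c(x)$. By the separating hyperplane theorem, some convex combination of trees of depth at most $D'$ satisfies $\sum_i\lambda_i\mathbf 1_{F_i}\le\alpha x$. Take $R_i=\lambda_iC/\alpha$.
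\end{proof}

Fix $x$, $c$ and $A>c(x)$. For a parameter $\mu>0$, define the link \emph{weights}
\[
w=c+(\mu/D)\,\ell,
\]
and let $d(u,v)$ be the least weight of a path from $u$ to $v$. Every tree satisfies
\begin{equation}\label{eq:split}
c(F)\le w(F),\qquad \ell(F)\le w(F)D/\mu .
\end{equation}
For a set $U$ of peers, let $g_U$ be the linkwise maximum of the flows $f_u$, $u\in U$. Since $g_U\le x$ and $g_U\le\sum_{u\in U}f_u$, Property~\ref{ppt:flow} gives the following.

\begin{ppt}\label{ppt:weight}
The capacities $g_U$ support a unit flow to each $u\in U$, and $w(g_U)\le A+\mu|U|$.
\end{ppt}

We also use Edmonds' theorem in its weighted form~\cite{edmonds67}. If capacities $g\ge0$ support a unit flow from $r$ to \emph{every} peer, then for all weights $w\ge0$ some spanning tree has $w(F)\le w(g)$. Applied directly, it charges the term $\mu$ once for each of the $n$ peers. The task is to connect $k$ chosen peers while paying this term only about $k$ times.

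\section{Algorithm}\label{sec:algorithm}

The algorithm builds one tree for the given prices. Its main loop, in section~\ref{sec:stages}, calls a connection procedure. Sections~\ref{sec:anchors} and~\ref{sec:connect} give that procedure for general networks, and section~\ref{sec:sweep} gives a more economical one for acyclic networks.

\subsection{Stages}\label{sec:stages}

Suppose that for any nonempty set $T$ of peers we can find a tree that contains $T$ and has total latency at most $Q|T|D$. Put $\theta=2Qn^{1/J}D$, and let $T_1$ be the set of all peers. For $j=1,\dots,J$, as long as $T_j$ is nonempty, find such a tree $F_j$ for $T_j$ and cut a copy of it as follows.

Call a peer $v$ \emph{long} if some descendant of $v$, possibly $v$ itself, is at latency at least $\theta$ from the parent of $v$. While a long peer exists, choose one with no long proper descendant. Put it in $T_{j+1}$, and delete its subtree together with the link entering it.

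The output is a least-latency path tree of $\bigcup_jF_j$.

\subsection{Anchor Selection}\label{sec:anchors}

For a set $T$ of $k$ peers, put
\[
\Lambda=\lceil\log_{4/3}(3\ln n)\rceil,\qquad \mu=\frac{A}{9k(\Lambda+3)},\qquad \rho_0=\frac{A}{9k}.
\]
Consider those balls $\{y:d(y,v)\le\rho_0+2\mu\}$, one for each peer $v$ of the network, that miss $r$. Choose a set $H$ meeting all of them by the greedy rule.

Then, while $i=|H|$ exceeds $8k$, perform the following round. Give each $u\in H$ the ball $\{y:d(y,u)<2A/i+\mu\}$. Discard the members whose ball contains $r$. Among the rest, choose a maximal family of disjoint pairs whose balls intersect. Replace each pair by one vertex of the intersection. The members of the final set $H$ are the \emph{anchors}.

\subsection{Connect}\label{sec:connect}

Let $U=T\cup H$. To each peer outside $U$, add a \emph{virtual} link of weight zero from a nearest vertex of $H\cup\{r\}$. Find a spanning tree of least weight, and prune it until all its leaves are in $U$. Replace each remaining virtual link by a lightest real path. Return any tree containing $T$ inside the resulting subgraph.

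\subsection{Sweep}\label{sec:sweep}

Let the network be acyclic, and let $0<\eps\le1/2$. For a set $T$ of $k$ peers, put
\[
\eta=\frac{\eps A}{4k},\qquad \mu=\frac{\eps\eta}{4},\qquad B(u)=\{y:d(y,u)\le\eta\}.
\]
We maintain a set of \emph{active} peers, initially $T$. Visit the vertices in reverse topological order, so that $r$ comes last. At a peer $v$, perform two steps in order.
\begin{enumerate}
\item \emph{Merge.} If $v$ lies in the balls of two or more active peers, buy lightest paths from $v$ to all of them, and replace them by $v$ in the active set.
\item \emph{Advance.} If $v$ is the last vertex to be visited in the ball of an active peer $u$, buy a lightest path from $v$ to $u$ and a lightest link $(y,v)$ entering $v$. Deactivate $u$, and activate $y$ unless $y=r$.
\end{enumerate}
At $r$, buy lightest paths to all peers that are still active. Return a tree containing $T$ inside the bought links.

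\section{Proof of Theorem~\ref{thm:upper}}

\begin{prop}\label{prop:stages}
Procedure Stages returns a spanning tree of depth at most $2QJn^{1/J}D$ and price at most $\sum_jc(F_j)$.
\end{prop}
\begin{proof}
Each deletion removes links of total latency at least $\theta$. Hence $|T_{j+1}|\le Q|T_j|D/\theta=|T_j|/(2n^{1/J})$, and no peer is left after $J$ stages.

When $v$ is chosen, none of its children is long, so its remaining subtree lies within latency $\theta$ of $v$. The part left at the end lies within $\theta$ of $r$. Thus every peer of $T_j$ is reached in $F_j$ from $T_{j+1}\cup\{r\}$ within latency $\theta$. In the union, every peer is therefore reached from $r$ within $J\theta$. The price bound holds because $c\ge0$.
\end{proof}

\begin{prop}\label{prop:anchors}
There are at most $8k$ anchors, and every peer is at distance at most $\rho=\rho_0+A/k+(\Lambda+2)\mu$ from $H\cup\{r\}$.
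\end{prop}
\begin{proof}
Give each vertex $y$ the mass $\sum_{e\text{ entering }y}c_ex_e$. The total mass is less than $A$. Let $B$ be an initial ball, around $v$, that misses $r$. At least half of $f_v$ uses paths of latency at most $2D$. On such a path, the longest suffix of price at most $\rho_0$ has weight at most $\rho_0+2\mu$. It therefore lies in $B$ and does not start at $r$. Together with the preceding link it has price more than $\rho_0$, and all these links have their heads in $B$.

So $B$ has mass at least $\rho_0/2=A/(18k)$. By averaging, each greedy choice meets at least a $1/(18k)$ fraction of the remaining balls. Initially, then, $|H|\le18k\ln n+1\le20k\ln n$.

Consider a round with $|H|=i$, and let $W$ be the set of members neither discarded nor paired. Their balls are disjoint and miss $r$. Any path from $r$ to $u\in W$ spends weight at least $2A/i+\mu$ on links with heads in the ball of $u$. Property~\ref{ppt:weight} gives
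\[
|W|(2A/i+\mu)\le w(g_W)\le A+\mu|W|,
\]
so $|W|\le i/2$. The round thus leaves at most $3i/4$ members, and there are at most $\Lambda$ rounds.

Each old member is within $2A/i+\mu$ from a new member or from $r$. The sizes $i$ exceed $8k$ and decrease by factors of at most $3/4$, so the terms $2A/i$ sum to at most $A/k$. Adding the initial radius gives $\rho$.
\end{proof}

\begin{prop}\label{prop:connect}
Procedure Connect returns a tree $F$ containing $T$ with $c(F)\le12A$ and $\ell(F)\le108(\Lambda+3)kD$.
\end{prop}
\begin{proof}
We have $|U|\le9k$. The capacities $g_U$, together with capacity one on each virtual link, support a unit flow to every peer. By Edmonds' theorem, the spanning tree has weight at most $A+9k\mu$.

After pruning, every link lies above a vertex of $U$. Assign to each virtual link the first vertex of $U$ on some downward path from it. All virtual links start in $U\cup\{r\}$. So the link assigned to $u$ must be the last link on the upward path from $u$ to the next vertex of $U\cup\{r\}$. The assignment is therefore injective, and at most $9k$ virtual links remain. Each is replaced at weight at most $\rho$. Hence
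\[
w(F)\le A+9k\mu+9k\rho=11A+9k(\Lambda+3)\mu=12A,
\]
and Equation~\eqref{eq:split} gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $x$ from Proposition~\ref{prop:cut}. For any $c\ge0$ and $A>c(x)$, run Stages with Connect and $Q=108(\Lambda+3)=O(\log\log n)$. The tree has price at most $12JA$ and depth at most $2QJn^{1/J}D$. Proposition~\ref{prop:price} completes the proof.
\end{proof}

\section{Rate-Delay Tradeoff at Constant Rate}\label{sec:tradeoff}

When the rate is a constant fraction of $C$, any constant lost in the price changes the exponent of the delay. The next proposition shows that in an acyclic network almost nothing needs to be lost.

\begin{prop}\label{prop:sweep}
In an acyclic network, procedure Sweep returns a tree $F$ containing $T$ with $c(F)\le A/(1-\eps)$ and $\ell(F)\le32kD/\eps^2$.
\end{prop}
\begin{proof}
At all times, every peer of $T$ is reachable over bought links from $r$ or from an active peer. So the procedure connects $T$ to $r$.

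A merge of $i\ge2$ peers costs at most $i\eta\le2(i-1)\eta$ and lowers the number of active peers by $i-1$. An advance does not raise that number. A peer that is active at the end has $r$ in its ball, since otherwise it would have merged or advanced. Hence the merges and the final step have total weight at most $2k\eta=\eps A/2$.

Let $Z$ be the total weight bought in advances. If $u$ advances, then $u$ was active just after the merge step at every vertex of $B(u)$. At that moment the visited vertex lies in the ball of only one active peer. So the balls of the peers that advance are pairwise disjoint.

Consider an advance with vertices $u,v,y$. The ball $B(u)$ misses $r$. On any path from $r$ to $u$, the last vertex outside $B(u)\setminus\{v\}$ is either $v$ or at distance more than $\eta\ge d(v,u)$ to $u$. Thus $f_u$ spends weight at least $d(v,u)$ on links with heads in $B(u)\setminus\{v\}$. The flow $f_v$ spends at least $w_{(y,v)}$ on links with head $v$. If $U$ consists of the vertices $u$ and $v$ of all advances, disjointness gives $Z\le w(g_U)$.

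The vertex $y$ is visited after $v$, so $y\notin B(u)$. Each advance therefore buys weight more than $\eta$, and $|U|\le2Z/\eta$. By Property~\ref{ppt:weight},
\[
Z\le A+2\mu Z/\eta=A+\eps Z/2 .
\]
It follows that $w(F)\le A/(1-\eps/2)+\eps A/2\le A/(1-\eps)$. Since $\mu=\eps^2A/(16k)$ and $\eps\le1/2$, Equation~\eqref{eq:split} finishes the proof.
\end{proof}

We will also need to remove very slow links. Delete all links of latency more than $D/\eps$. The paths of $f_v$ that used them carry at most $\eps$ of the flow, and each is longer than $D$. Dropping these paths and rescaling shows that Property~\ref{ppt:flow} holds in the remaining \emph{trimmed} network, with $x'=x/(1-\eps)$ on the remaining links.

\begin{prop}\label{prop:dag}
If an acyclic network with at most $n$ peers has a scheme of rate $C$ and delay $D$, then for every integer $J\ge1$ and $0<\eps\le1/2$ it has a tree scheme of rate $(1-\eps)^2C/J$ and delay at most $64(J+1)\eps^{-2}n^{1/(J+1)}D$.
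\end{prop}
\begin{proof}
We run $J+1$ stages in the trimmed network and pay for only $J$. Given $c$ and $A>c(x)$, let $p(v)$ be the least price of a link entering $v$, and let $\Pi=\sum_vp(v)$. Subtract $p(v)$ from the price of every link entering $v$, obtaining $c'\ge0$. Every spanning tree has $c(F)=\Pi+c'(F)$. At least one unit of $x'$ enters each peer, so
\[
c'(x')\le c(x')-\Pi<A',\qquad\text{where } A'=A/(1-\eps)-\Pi .
\]
Since the network is acyclic, one cheapest entering link for each peer gives a spanning tree $F_1$. It has $c'(F_1)=0$ and $\ell(F_1)\le|T_1|D/\eps$. Use it as the first stage. For the other $J$ stages use Sweep with $x'$, $c'$ and $A'$, and take $Q=32/\eps^2$. Proposition~\ref{prop:stages} gives the stated depth and
\[
c(F)\le\Pi+JA'/(1-\eps)\le JA/(1-\eps)^2 .
\]
Now apply Proposition~\ref{prop:price}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
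(a) Let $J+1=\lceil1/\gamma\rceil$, so that $1/(J+1)<\gamma<1/J$. Proposition~\ref{prop:dag} with small $\eps$ gives the upper bound.

For the lower bound, fix $K$ so large that $\gamma(J+1)(1-1/K)^3>1$. Take the acyclic network of section~\ref{sec:converse} with $J+1$ levels and $m=\lfloor(n/2)^{1/(J+1)}/K^2\rfloor$. It has at most $n$ peers. By Equation~\eqref{eq:rate}, a tree scheme of rate $\gamma C$ has delay more than $mD/(18(J+1)K)$.

(b) Trim with $\eps=1-\gamma$. Edmonds' theorem gives a spanning tree of price at most $c(x)/\gamma$, and its depth is at most $nD/(1-\gamma)$. Proposition~\ref{prop:price} gives the upper bound.

The lower bound uses the well-known two-way XOR relay~\cite{wck}. Take peers $t_i,h_i$ for $1\le i\le N=\lfloor n/2\rfloor$. The links $r\to t_1$, $r\to t_N$ and $h_i\to t_{i\pm1}$, where defined, have capacity two and latency one. From $t_i$ to $h_i$ there are two links: a thin one of capacity one and latency one, and a slow one of capacity two and latency $N$.

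In each slot the source starts one bit from the left and one from the right. Peer $t_i$ sends the XOR of the two bits it has just learned on its thin link, and $h_i$ passes this to $t_{i-1}$ and $t_{i+1}$. Each of them has already handled one of the two bits, and so learns the other. Every $t_i$ has a whole message within $2N$ slots and sends it to $h_i$ on the slow link. Thus $C=2$ and $D=3N$.

A spanning tree of this network consists of at most two paths, one from each end. If its depth is at most $sD$, it has at most $6s$ slow links, and hence at least $N-6s$ thin links. Rate $\gamma C$ then requires $2\gamma(N-6s)\le N$. For $\gamma>1/2$ this gives $s=\Omega(n)$.
\end{proof}

\section{Converse}\label{sec:converse}

Our network consists of parallel lanes of unit-capacity links, along which data can move at $J$ levels. Each level is about $m$ times faster than the one below it and uses $K$ times as many of these links. On the other hand, one copy of the stream at that level serves $K$ times as many lanes. So every level needs the same total capacity. A shallow tree must pay for almost all $J$ levels, while a code can superpose them.

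\subsection{Construction}

Fix integers $J\ge1$, $K\ge2$ and $m\ge3K$. Put
\[
N=K^J,\qquad M=m^J,\qquad L=NM,\qquad C=(K-1)K^{J-1},\qquad \delta_j=L/m^{j+1}\quad(-1\le j<J).
\]
We describe an \emph{acyclic version}, and an \emph{undirected version} in which $K=3$ and all links below are made undirected.

\textbf{Intervals.} For $0\le j\le J$, cut $\{0,\dots,N-1\}$ into consecutive \emph{$j$-intervals} of length $K^j$. Among the $K$ $j$-intervals inside a $(j+1)$-interval, one is \emph{special}. It is the last one in the acyclic version, and the middle one in the undirected version. The \emph{mark} of a $0$-interval is its only element. The mark of a larger interval is the mark of its special subinterval.

\textbf{Cells and relays.} There are $K^{J-1}$ lanes and $M$ columns. Column $q$ lies between boundaries $q-1$ and $q$. Each lane has, at each boundary $0,\dots,M$, one \emph{relay} for each level $j=0,\dots,J-1$. In each column it has a \emph{cell}, which is a path
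\[
t_0\to h_0\to t_1\to h_1\to\dots\to t_{N-1}\to h_{N-1}
\]
of links of latency one. In the acyclic version the links $t_i\to h_i$ are \emph{thin}. In the undirected version all links of the path are thin. Thin links have capacity one, and all other links of the network have capacity $C$.

The cell in column $q$ is attached to the relays of its lane as follows.
\begin{itemize}
\item For each $j<J$ and each $j$-interval, there is a link from the level-$j$ relay at boundary $q-1$ to $t_i$, where $i$ is the first element of the interval. There is also a link from $h_{i'}$ to the level-$j$ relay at boundary $q$, where $i'$ is the mark of the interval. These \emph{level-$j$ links} have latency $\delta_j$.
\item The level-$0$ relay at boundary $q-1$ has \emph{service links}, of latency $\delta_{-1}=L$, to all vertices of the cell and to all relays of the lane at boundary $q$.
\end{itemize}

\textbf{Boxes and hubs.} For each $j<J$, tile the grid of cells by \emph{$j$-boxes} of $K^j$ consecutive lanes and $m^{j+1}$ consecutive columns. There is one $(J-1)$-box, and each smaller box lies in a parent box of the next level. Each $j$-box with $j<J-1$ has a \emph{hub} on its left boundary. At that boundary, the hub has links from the level-$(j+1)$ relays in all lanes of the parent, and links to the level-$j$ relays in its own lanes. The source has links to all relays at boundary $0$, and acts as the hub of the largest box. All these links have latency one.

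The first version is acyclic, since links move to the right, along a cell, or down the levels within a boundary. In both versions the number of peers is at most
\[
K^{J-1}M(2N+3J)\le2(K^2m)^J .
\]

\subsection{The Code}

\begin{prop}\label{prop:code}
Both versions have an XOR scheme of rate $C$ and delay $D=6JL$.
\end{prop}
\begin{proof}
The hub of a $j$-box splits each $C$-bit message into $K^j$ \emph{shares}, one for each of its lanes. A share is passed along the level-$j$ relays of its lane across the box. We must carry one share of every level through each cell in every slot.

A level-$j$ share has $(K-1)K^{J-1-j}$ bits, which is the number of $j$-intervals that are not special. Write it as a function $b_j:\{0,\dots,N-1\}\to\mathbb F_2$ that is constant on $j$-intervals and zero on the special ones. Put $b_j(-1)=0$.

The level-$j$ relay sends $b_j(i)+b_j(i-1)$ to $t_i$ whenever $i$ starts a $j$-interval. For all other $i$ this sum is zero. Peer $t_i$ adds the bits from the relays to the bit from $h_{i-1}$, if $i>0$, and sends the result to $h_i$. Thus $h_i$ receives the single bit
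\[
y_i=\sum_{j=0}^{J-1}b_j(i),
\]
and forwards it along the cell and to the relays attached to it.

The next level-$j$ relay receives $y_i$ for the mark $i$ of every $j$-interval. Such an $i$ lies in a special $j'$-interval for every $j'<j$, so the lower levels vanish there. Let $i^+$ be the mark of the $(j+1)$-interval containing $i$. It is also the mark of a $j$-interval, and $b_j(i^+)=0$. The higher levels take equal values at $i$ and $i^+$. Hence
\[
b_j(i)=y_i+y_{i^+},
\]
and the relay recovers its share whatever the other levels carry.

A cell starts such a pass in every slot, using the shares that arrive in that slot and zero for any level that has not yet started. These shares may belong to different messages, so no level waits for another. Since $\delta_j\ge N$, a level-$j$ share crosses a column in at most $2\delta_j+2N\le4\delta_j$ slots. It crosses its box in at most $4L$ slots.

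Each hub collects all shares of its parent box, and so obtains the whole message. A level-$0$ share is the whole message. Therefore all hubs, and all level-$0$ relays at boundaries $0,\dots,M-1$, have the message within $J(4L+2)$ slots. The source supplies the other relays at boundary $0$, and the service links supply everyone else in $L$ more slots. The total is at most $6JL$.
\end{proof}

\subsection{The Cost of a Shallow Tree}

\begin{prop}\label{prop:thin}
In both versions, a spanning tree of depth at most $mL/(3K)=mD/(18JK)$ contains at least $J(1-1/K)^2K^{J-1}M$ thin links.
\end{prop}
\begin{proof}
Fix $j<J$. A \emph{crossing} of a column is a path between relays on its two boundaries whose inner vertices, if any, lie in one cell. Call a crossing \emph{slow} if it has a link of latency at least $\delta_{j-1}$.

A crossing that is not slow enters and leaves the cell by links of level at least $j$. Inside the cell it joins $t_i$ and $h_{i'}$, where $i$ is the start of a $j$-interval and $i'$ is the mark of a $j$-interval. We claim that it uses at least $K^j$ thin links. In the acyclic version $i'\ge i$, and the number used is $i'-i+1$, a positive multiple of $K^j$. In the undirected version, number the vertices of the cell $0,\dots,2N-1$. Then $t_i$ is at an even multiple of $3^j$ and $h_{i'}$ is at an odd multiple. This proves the claim.

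Now fix a $j$-box, with boundaries $q_0$ and $q_1$. A path can change lanes only at a hub or at the source. A hub strictly between $q_0$ and $q_1$ belongs to a box of level less than $j$. So it does not join a lane of our box to a lane outside it.

For each $q$ with $q_0<q<q_1$, choose a relay $v_q$ at boundary $q$ in a lane of the box. Consider the last visit of its tree path to one of the boundaries $q_0,q_1$. After that visit the path stays in the lanes of the box, and it crosses every column between that boundary and $q$. Let $a$ be the largest $q$ for which this boundary is $q_0$, with $a=q_0$ if there is none. The paths to $v_a$ and $v_{a+1}$, where defined, together cross all columns of the box except possibly column $a+1$.

Since $\delta_{j-1}=L/m^j$, the depth bound allows each of the two paths at most $m^{j+1}/(3K)$ slow crossings. As $m\ge3K$, the number of columns that are missed or crossed slowly is at most
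\[
2m^{j+1}/(3K)+1\le m^{j+1}/K .
\]
In every other column, some cell of the box contains at least $K^j$ thin links of the tree.

Let $n_j$ be the number of cells containing at least $K^j$ thin links of the tree. Summing over the $j$-boxes gives $n_j\ge(1-1/K)K^{J-1-j}M$. A cell may be counted at several levels. However, $\sum_{j=0}^{i}(1-1/K)K^j\le K^i$ for every $i$. So the number of thin links in the tree is at least
\[
\sum_{j=0}^{J-1}(1-1/K)K^jn_j\ \ge\ J(1-1/K)^2K^{J-1}M .\qedhere
\]
\end{proof}

The acyclic version has $NK^{J-1}M$ thin links, and the undirected version has fewer than twice as many. Each has capacity one, and $N=C/(1-1/K)$. Summing the loads on the thin links shows that a tree scheme of delay at most $mD/(18JK)$ has rate
\begin{equation}\label{eq:rate}
R\le\frac{C}{J(1-1/K)^3}\quad\text{(acyclic)},\qquad
R\le\frac{2C}{J(2/3)^3}<\frac{7C}{J}\quad\text{(undirected)}.
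\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the undirected version with $m=54Js$. It has at most $2(486Js)^J$ peers, and $mD/(18JK)=sD$. Apply Proposition~\ref{prop:code} and Equation~\eqref{eq:rate}.
\end{proof}

\section{Conclusion}

Trees are optimal for broadcast rate, but not for rate and delay together. For a delay slack $s$ between $(\log n)^{1+\delta}$ and $n$, their worst-case loss in rate is $\Theta(\log n/\log s)$. In acyclic networks, the exponent of the delay at a constant rate follows an exact staircase. A converse proved for unions of trees may therefore be far from the limit for all schemes.

Several cases remain open. We have not determined the gain for smaller $s$, the exact exponent for networks with cycles when $\gamma\le1/2$, or the last $\log\log n$ factor for completion time. The continuity part of the question in~\cite{bv}, which concerns peer churn, is not addressed here.

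\appendices

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
We use the cuts over time of Ford and Fulkerson~\cite{ff}. Let $Cx\in\mathcal P$ be a limit point of the time averages of the schedule. Fix a peer $v$, a function $p:V\to\mathbb Z$ with $p(r)=0$, and a large slot $t_0$.

Call the pair $(u,t)$ \emph{early} if $t<t_0+p(u)$. A transmission on $e=(a,b)$ in slot $t$ \emph{crosses} if $(a,t)$ is not early and $(b,t+\ell_e)$ is early. This happens for $(p(b)-p(a)-\ell_e)^+$ values of $t$.

By induction on time, the knowledge of a node at an early time is a function of the crossing transmissions and of the messages before $t_0$. By slot $t_0+p(v)-1$, which is early for $v$, that peer has decoded at least $p(v)-D$ later messages. Hence the crossing transmissions have total entropy at least $C(p(v)-D)$. Averaging over $t_0$ and passing to the limit gives
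\begin{equation}\label{eq:dual}
p(v)-\sum_{e=(a,b)}x_e\,(p(b)-p(a)-\ell_e)^+\le D .
\end{equation}

For a real function $p$ with $p(r)=0$, apply this to $\lfloor p+\xi\rfloor$ with $\xi$ uniform in $[0,1)$. Each difference is rounded without bias to an adjacent integer. Since the latencies are integers, every term keeps its expectation. So Equation~\eqref{eq:dual} holds for real $p$ as well.

Its left side is the dual objective of the linear program that minimizes $\ell(f)$ over unit flows $f\le x$ from $r$ to $v$. By duality, that program is feasible and has value at most $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Put $\beta=\delta/(2+2\delta)$, so that $\log n\le s^{1-2\beta}$. Take $J=\lceil\log n/(\beta\log s)\rceil$ in Theorem~\ref{thm:upper}. Then $n^{1/J}\le s^\beta$ and $J\log\log n=O(\log n)$. The delay factor is $O(s^{1-\beta})$, which is at most $s$ for large $n$. Hence $\Gamma(n,s)\le12J=O(\log n/\log s)$ in every class.

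For the lower bound, take $J=\lfloor\log(n/2)/\log(500\lceil s\rceil\log n)\rfloor$. If $J\ge1$, Theorem~\ref{thm:lower} with slack $\lceil s\rceil$ gives an undirected network with at most $n$ peers and gain at least $J/7=\Omega(\log n/\log s)$. If $J=0$, then $\log n/\log s=O(1)$, and the trivial bound $\Gamma\ge1$ suffices. For upload networks, use Proposition~\ref{prop:upload} with $J$ smaller by a constant factor.
\end{proof}

\section{Completion Time}\label{app:completion}

Here the source holds a file of $W$ packets, and the aim is to deliver it to all vertices of a simple undirected graph in few rounds. Each edge carries one packet per round in each direction. Making the two directions share the capacity changes the bounds by at most a factor of two.

\begin{prop}
For infinitely many $n$ there is a simple undirected graph on $n$ vertices, and a file size, for which every routing takes $\Omega(\log n/\log\log n)$ times as many rounds as an XOR code.
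\end{prop}
\begin{proof}
Take the undirected network of section~\ref{sec:converse} with $J\ge2$ and $m=54J^2$, and let $W=CD$. Keep each thin link as an edge. Replace every other link, of latency $\ell$, by a chain of $\ell$ cliques of size $C$. Join consecutive cliques by a perfect matching, and join the first and last cliques completely to the respective ends of the link. The graph is simple and has $n=J^{O(J)}$ vertices, so $J=\Omega(\log n/\log\log n)$.

A chain carries $C$ packets per round with latency $\ell+1\le2\ell$. Run the code of Proposition~\ref{prop:code} on packets in place of bits, with all latencies padded to twice their value. The original vertices have the file after $O(D)$ rounds. Then send the file once through every chain, and let each clique vertex share the packets it carries with its clique. This takes $O(D)$ more rounds.

Now suppose that a routing takes $\tau\le JD$ rounds. The first arrivals of each packet form a spanning tree. Replacing the chains that it traverses by their links gives a spanning tree of the original network, of depth at most $JD$. By Proposition~\ref{prop:thin}, the packet uses at least $\frac49J\,3^{J-1}M$ thin links. There are fewer than $3C\cdot3^{J-1}M$ thin links, and each carries at most $2\tau$ packets. So $\frac49JW\le6C\tau$, and $\tau\ge2JD/27$. Every routing therefore takes $\Omega(JD)$ rounds.
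\end{proof}

\section{Heterogeneous Capacities}\label{app:upload}

The converse does not depend on link capacities or on unequal latencies.

\begin{prop}\label{prop:upload}
Theorem~\ref{thm:lower} holds for upload networks, with $(2Js)^{O(J)}$ peers.
\end{prop}
\begin{proof}
Start with the network of Theorem~\ref{thm:lower} for slack $2s$, whose code has delay $D$. Replace each link of latency $\ell$ by a path of $2\ell$ hops. Give the middle peer of each thin link upload capacity one. Give every other node upload capacity $2C$ times its degree. The number of peers is $(2Js)^{O(J)}$.

The code runs as before with doubled latencies. Once an original vertex has decoded a message, it also sends it to the new peers on its incident paths. The middle peer of a thin link receives this copy but need not forward it. The resulting scheme has rate $C$ and delay at most $2D+2L\le D'$, where $D'=3D$.

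A spanning tree of depth at most $sD'$ induces a spanning tree of the original network of depth at most $2sD$. Each thin link of the induced tree makes its middle peer upload the substream of that tree. So Equation~\eqref{eq:rate} applies, and the rate is less than $7C/J$.
\end{proof}

\end{document}
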